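# NESTED ALLOCATIONS OF SEVERAL KINDS OF EFFORT, WITH AND WITHOUT CONCAVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k$ kinds of effort, paid for out of one budget, be distributed over a nonatomic $\sigma$-finite measure space so as to maximize $\int f(x,q(x))\,d\mu$. The return $f$ is measurable, nonnegative and integrably bounded, and is nondecreasing and upper semicontinuous in the effort. Suppose the budget grows and effort once placed cannot be withdrawn. We ask by what factor the budget must be enlarged for a nested family of allocations to match the optimum at every budget. The worst-case factor is proved to be $e-\exp(-k/2+O(\log k))$ in general, but $e-\Theta(1/k)$ for concave returns. For $k=2$ it is exactly $4/3$ for concave returns and at least $3/2$ in general. For large $k$, a return may need a factor arbitrarily near $e$ although its concave envelope needs no enlargement.

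Wagner and Stone [8] treat the allocation of one kind of effort under a nonconcave return by passing to the concave envelope, or cover, of that return. The Lagrangian maximizers in their existence proof move monotonically with the multiplier, so the cover also yields optimal allocations which are nested as the budget grows. We ask what remains of this when one budget buys $k$ kinds of effort. The cover still gives the optimal value at each budget. Nesting, however, now has a price, and the cover does not determine it.

All results are under Assumption 1 below. Theorem 7 gives the worst-case price for general returns and Theorem 10 gives it for concave returns. Both tend to $e$, the known constant of randomized online bidding [3], but the first does so exponentially fast and the second at the rate $1/k$. Theorem 11 separates the two cases already for $k=2$, and Theorem 12 separates a return from its own cover. Remark 13 discusses limitations and Remark 14 discusses earlier work.

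We write $f$ for the return, reserving $e$ for the base of the logarithm. Let $\mu$ be a nonzero measure on a set $X$, which carries no topology. Null sets are disregarded. Let $Y=[0,\infty)^k$, with order and suprema taken coordinatewise, and put $|y|=y_1+\cdots+y_k$. An *allocation* is a measurable $q:X\to Y$. Given $f:X\times Y\to[0,\infty)$, define

$$E(q)=\int_X f(x,q(x))\,d\mu,\qquad C(q)=\int_X|q|\,d\mu,\qquad V(t)=\sup\{E(q):C(q)\le t\}.$$

The *concave envelope* $m(x,\cdot)$ is the infimum of the affine majorants of $f(x,\cdot)$.

*Assumption 1.* The following are in force throughout:

(i) $\mu$ is complete, $\sigma$-finite and nonatomic;

(ii) $f$ is measurable for the product of the $\mu$-measurable sets with the Borel sets;

(iii) $f(x,\cdot)$ is nondecreasing and upper semicontinuous for $x\in X$;

(iv) $f(x,y)\le\bar f(x)$ for some $\bar f$ with finite integral.

A *plan* is a family of allocations $q_t$, $t>0$, such that $q_t(x)$ is nondecreasing in $t$. It is *$\rho$-optimal* if

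$$C(q_t)\le\rho t\quad\text{and}\quad E(q_t)\ge V(t)\qquad\text{for all }t>0.$$

A 1-optimal plan is what search theory calls uniformly optimal. Let $R(f)$ be the infimum of the $\rho\ge1$ for which a $\rho$-optimal plan exists. Define

$$\kappa_k=\sup R(f),\qquad \gamma_k=\sup\{R(f): f(x,\cdot)\text{ is concave for }x\in X\},$$

the suprema being over all $X,\mu,f$ which satisfy Assumption 1.

We use two standard tools. By Lyapunov's theorem, given finitely many integrable functions and an integer $M\ge1$, one can partition $X$ into $M$ measurable sets, each carrying $1/M$ of each integral. By [2, Theorems III.22 and III.23], a product measurable subset of $X\times Y$ has a measurable projection on $X$ and a measurable selection over that projection.

Put $h(x,s)=\max\{f(x,y):|y|=s\}$. The first lemma is the classical construction for one kind of effort [1], [7], [8], applied to $h$.

**LEMMA 2.** *There are measurable functions $s(\cdot,t):X\to[0,\infty)$, nondecreasing in $t>0$, such that $\int s(x,t)\,d\mu\le t$ and $\int h(x,s(x,t))\,d\mu=V(t)$.*

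*Proof.* The function $h(x,\cdot)$ is nondecreasing and upper semicontinuous, hence right continuous. By projection $h(\cdot,s)$ is measurable, so $h$ is jointly measurable.

For $\lambda>0$ let $\varphi_l(x,\lambda)$ and $\varphi_u(x,\lambda)$ be the least and greatest maximizers of $h(x,s)-\lambda s$. They lie in $[0,\bar f(x)/\lambda]$ and are measurable by projection. Adding the inequalities which express maximality gives $\varphi_u(x,\lambda')\le\varphi_l(x,\lambda)$ for $\lambda'>\lambda$. Limits of maximizers are maximizers. Hence $\varphi_u(x,\lambda')$ tends to $\varphi_l(x,\lambda)$ as $\lambda'\downarrow\lambda$, and to $\varphi_u(x,\lambda)$ as $\lambda'\uparrow\lambda$.

Let $\varphi_0=\sup_\lambda\varphi_u(\cdot,\lambda)$. If $\int\varphi_0\le t$, take $s(\cdot,t)=\varphi_0$ and $\lambda=0$; here $\varphi_0(x)$ maximizes $h(x,\cdot)$. Otherwise let $\lambda=\inf\{\lambda':\int\varphi_u(\cdot,\lambda')\le t\}$. Then $0<\lambda<\infty$ and $\int\varphi_l(\cdot,\lambda)\le t\le\int\varphi_u(\cdot,\lambda)$. Fix, independently of $t$, increasing sets $X_\alpha$, $0\le\alpha\le1$, of measure $\alpha$ under a probability equivalent to $\mu$. Let $s(\cdot,t)$ be $\varphi_u(\cdot,\lambda)$ on $X_\alpha$ and $\varphi_l(\cdot,\lambda)$ elsewhere, with the least $\alpha$ which makes the integral $t$.

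These choices are nondecreasing in $t$, and in both cases

$$f(x,y)\le h(x,s(x,t))+\lambda\,(|y|-s(x,t))\qquad\text{for }y\in Y.\tag{1}$$

Integration gives $V(t)\le\int h(x,s(x,t))\,d\mu$. A measurable selection of maximizers in the definition of $h$ gives equality. ∎

In particular $\kappa_1=1$. The right side of (1) is affine in $y$, so it also majorizes $m$. Thus $f$ and $m$ have the same value function $V$ for every $k$.

The next lemma allows random choices to be made at each $x$. Since infinitely many budgets are involved, Lyapunov's theorem is applied to finitely many at a time, with staggered restarts.

**LEMMA 3.** *Let $r>1$, $\rho\ge1$, $B<\infty$, and $s_n=s(\cdot,r^n)$ for $n\in\mathbb Z$. Suppose $z_n:X\times[0,1]\to Y$ are jointly measurable and nondecreasing in $n$, and*

$$f(x,z_n(x,\omega))\ge h(x,s_n(x)),\qquad |z_n(x,\omega)|\le Bs_n(x),\qquad \int_0^1|z_n(x,\omega)|\,d\omega\le\rho s_n(x).$$

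*Then $R(f)\le r\rho$.*

*Proof.* Fix an integer $N\ge1$ and $\varepsilon>0$. For $j\in\mathbb Z$ choose a measurable $T_j:X\to\{jN,\dots,jN+N-1\}$ such that $\int_{\{T_j=n\}}s_n=N^{-1}\int s_n$ for each $n$ in this range. Let $X_{jn}=\{T_j\le n<T_{j+1}\}$. For fixed $n$ these sets partition $X$, and at most two are nonempty. For fixed $j$ only finitely many are nonempty.

Fix $j$. The law of large numbers provides $\omega_1,\dots,\omega_M$ such that, for all $n$,

$$\frac1M\sum_{i=1}^M\int_{X_{jn}}|z_n(x,\omega_i)|\,d\mu\le\rho\int_{X_{jn}}s_n\,d\mu+\varepsilon r^n.$$

Partition $X$ into $M$ sets, each carrying $1/M$ of every integral on the left, and let $\omega^j(x)=\omega_i$ on the $i$th set. The left side then equals $\int_{X_{jn}}|z_n(x,\omega^j(x))|\,d\mu$.

Let $q^n(x)$ be the supremum of $z_{n'}(x,\omega^j(x))$ over all $n'\le n$ and $j$ with $x\in X_{jn'}$. This is nondecreasing in $n$. For $x\in X_{jn}$,

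$$|q^n(x)|\le|z_n(x,\omega^j(x))|+B\sum_{i:\,T_i(x)\le n}s_{T_i(x)}(x).$$

Therefore

$$C(q^n)\le\Big(\rho+2\varepsilon+\frac{B}{N(1-1/r)}\Big)r^n.$$

Also $E(q^n)\ge V(r^n)$ by Lemma 2. Use $q^n$ for $r^{n-1}<t\le r^n$. Since $N$ and $\varepsilon$ are arbitrary, the lemma follows. ∎

The upper bounds now reduce to a problem about curves. A *track* is a map $a(\sigma)=e^\sigma p(\sigma)$ from $\mathbb R$ to $Y$, where $|p(\sigma)|=1$ and, for some $\delta>0$, $p$ is constant on each interval $[j\delta,(j+1)\delta)$. A nondecreasing $z:\mathbb R\to Y$ is a *chain* for $a$ if, for every $\tau$, we have $z(\tau)\ge a(\sigma)$ for some $\sigma\ge\tau$. It is a *relaxed chain* if, for every $\tau$, we have $z(\tau)\ge\int a\,d\nu$ for some probability $\nu$ with compact support in $[\tau,\infty)$.

Given $f$ and $\delta$, select measurable maximizers $y^j(x)$ of $f(x,\cdot)$ on $\{|y|=e^{j\delta}\}$. Define a track by $a_x(\sigma)=e^{\sigma-j\delta}y^j(x)$ for $j\delta\le\sigma<(j+1)\delta$. Every chain $z$ for $a_x$ satisfies

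$$f(x,z(\delta+\log s))\ge h(x,s)\qquad\text{for }s\ge0,\tag{2}$$

where $z(-\infty)=0$. If $f(x,\cdot)$ is concave, its upper level sets are closed and convex, so (2) holds for relaxed chains as well.

The chains in Lemmas 4 and 8 are given by explicit formulas involving countable operations and integration in $\sigma$. When applied to $a_x$ they are jointly measurable in $x$, $\tau$ and the random parameter. Through (2) they therefore supply the functions $z_n$ of Lemma 3, at the expense of a factor $e^\delta$ in the cost.

**LEMMA 4.** *Every track has a random chain $z$ such that, for all $\tau$,*

$$|z(\tau)|\le6e^\tau\qquad\text{and}\qquad \mathbb E|z(\tau)|\le\Big(e-\frac{e^{-k/2}}{12000\,k^3}\Big)e^\tau .$$

*Proof.* Let $S=(\sigma_j)_{j\in\mathbb Z}$ be increasing and unbounded in both directions. Call $\sigma_j$ *paid* at $\tau$ if $\sigma_{j-1}<\tau$. The supremum of $a(\sigma_j)$ over the paid points defines a chain. We mix three such chains $z^0,z^1,z^2$, arising from sequences $S_0,S_1,S_2$.

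Put $n=\lfloor k/2\rfloor+1$, $\beta=1/(8nk)$ and $\eta=\beta/64$. Say that $\sigma$ has *color* $i$ if $p_i(\sigma)\ge1-\eta$. Let $F$ be the set of colored $\sigma$ for which some rational $\hat\sigma\in(\sigma-\frac14,\sigma-\beta)$ has the same color. We take the first such $\hat\sigma$ in a fixed enumeration. For a given $\tau$, write

$$D=\int_{F\cap[\tau+1/4,\,\tau+1)}e^{\sigma-\tau}\,d\sigma,\qquad H=\int_{F\cap(-\infty,\,\tau+1/4)}e^{\sigma-\tau}\,d\sigma .$$

Let $S_0=\theta+\mathbb Z$, with $\theta$ uniform on $[0,1)$. The expectation of a sum over $S_0$ is the corresponding integral. The paid points are those below $\tau+1$, so the sum of $|a(\sigma)|$ over them has expectation $e^{\tau+1}$. We estimate how much is saved by taking a supremum in place of this sum.

In a half-open interval of length $\frac14$, two points of the same color outside $F$ differ by at most $\beta$, because $p$ is constant immediately to the right of each point. Hence the colored points outside $F$ in $I=[\tau-n,\tau)$ have measure at most $4nk\beta=\frac12$. Also $F\cap I$ has measure at most $e^nH$. So with probability at least $\frac12-e^nH$, none of the $n$ points of $S_0\cap I$ is colored.

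At an uncolored point, two coordinates of $p$ are at least $\eta/k$. Since $2n>k$, two of the $n$ points then share such a coordinate, and the saving is at least $(\eta/k)e^{\tau-n}$. Thus

$$e^{-\tau}\mathbb E|z^0(\tau)|\le e-G,\qquad G=\frac\eta k\max\Big\{0,\frac{e^{-n}}2-H\Big\}.\tag{3}$$

Obtain $S_1$ by inserting $\hat\sigma$ before each $\sigma\in S_0\cap F$. For such a $\sigma$ there are three cases.

- If $\sigma\ge\tau+1$, neither point is paid.
- If $\tau+\frac14\le\sigma<\tau+1$, only $\hat\sigma$ is paid, and $e^{\hat\sigma}\le(1-\beta/2)e^\sigma$.
- If $\sigma<\tau+\frac14$, the two points contribute at most $|a(\hat\sigma)\vee a(\sigma)|\le(1+\eta)e^\sigma$, since $a(\sigma)$ is the larger in the coordinate of their color.

Therefore

$$e^{-\tau}\mathbb E|z^1(\tau)|\le e-\tfrac12\beta D+\eta H.\tag{4}$$

The third chain exchanges the temporary saving in (4) for a permanent one. Let $S_2=\{\sigma-\frac12-\frac14 1_F(\sigma):\sigma\in S_0\}$. The point coming from $\sigma$ is paid exactly when $\sigma<\tau+\frac32$ or $\sigma-1\in F\cap[\tau+\frac12,\tau+\frac34)$. Since $e^{-1/2}(1-e^{-1/4})>\frac18$ and $e^{1/2}<2$,

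$$e^{-\tau}\mathbb E|z^2(\tau)|\le e-\tfrac18H+2D.\tag{5}$$

Let $z$ be $z^0,z^1,z^2$ with probabilities $\frac12-\frac\beta8,\ \frac12,\ \frac\beta8$. The terms in $D$ cancel, and (3)–(5) give

$$e-e^{-\tau}\mathbb E|z(\tau)|\ \ge\ \frac G4+\frac{\eta H}2\ \ge\ \frac{\eta e^{-n}}{8k}=\frac{e^{-n}}{4096\,nk^2}\ \ge\ \frac{e^{-k/2}}{12000\,k^3}.$$

Finally, summing geometric series bounds each of the three chains by $e^{\tau+5/4}/(1-e^{-1})<6e^\tau$. ∎

For lower bounds we use returns of the following form. Let $0<t_1<\cdots<t_N$, and let $A_j$ be a nonempty finite subset of $\{y\in Y:|y|=t_j\}$. Let $\operatorname{lev}(y)$ be the largest $j$ such that $y$ dominates a member of $A_j$, or $0$ if there is none. On $X=[0,1]$ with Lebesgue measure, put

$$f_\varepsilon(x,y)=1-\varepsilon^{\operatorname{lev}(y)},\qquad0<\varepsilon<1/N.$$

This satisfies Assumption 1.

**LEMMA 5.** (i) *Let $w_j>0$. Suppose $\sum w_j|y^j|\ge\Lambda\ge0$ whenever $y^1\le\cdots\le y^N$ and $\operatorname{lev}(y^j)\ge j$ for all $j$. Then $R(f_\varepsilon)\ge(1-N\varepsilon)\Lambda/\sum w_jt_j$.*

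(ii) *Let $t_j=e^{j\Delta}$ and $\rho\ge0$. Suppose that for all $0=j_0<j_1<\cdots<j_M=N$ and $a^i\in A_{j_i}$, the vectors $z^0=0$, $z^i=a^1\vee\cdots\vee a^i$ satisfy*

$$\sum_{i=1}^M e^{-j_{i-1}\Delta}\,|z^i-z^{i-1}|\ge\rho N\Delta .\tag{6}$$

*Then $R(f_\varepsilon)\ge(1-N\varepsilon)\rho N\Delta/(N(e^\Delta-1)+1)$.*

*Proof.* Constant allocations show that $V(t_j)\ge1-\varepsilon^j$. If a plan has $E(q_{t_j})\ge V(t_j)$, it follows that $\mu\{\operatorname{lev}(q_{t_j})<j\}\le\varepsilon$. Hence $\sum w_j|q_{t_j}(x)|\ge\Lambda$ on a set of measure at least $1-N\varepsilon$. Integration proves (i).

For (ii), define $w_j$ by $\sum_{i\ge j}w_i=e^{-(j-1)\Delta}$. Then $\sum w_jt_j=N(e^\Delta-1)+1$. Given $y^j$ as in (i), put $j_i=\operatorname{lev}(y^{j_{i-1}+1})$ until $N$ is reached, and choose $a^i\in A_{j_i}$ below $y^{j_{i-1}+1}$. Then $y^j\ge z^i$ for $j>j_{i-1}$, so $\sum w_j|y^j|$ is at least the left side of (6). Now apply (i). ∎

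A cheap sequence in (6) must advance $j\Delta$ by steps of about 1. In the next construction, coordinates recur at distances near $k/6$, $k/3$, $k/2,\dots$. The first two distances are kept away from the integers, so that using them costs more than it saves.

**LEMMA 6.** *Let $K=\lfloor k/2\rfloor$ be sufficiently large. There is $a:[0,\infty)\to Y$, with $|a(\sigma)|=e^\sigma$, such that for all $0=\sigma_0<\sigma_1<\cdots<\sigma_M$ the vectors $z^0=0$, $z^i=a(\sigma_1)\vee\cdots\vee a(\sigma_i)$ satisfy*

$$\sum_{i=1}^M e^{-\sigma_{i-1}}|z^i-z^{i-1}|\ge(e-2e^{8-K})\,\sigma_M.\tag{7}$$

*Proof.* Choose $L\in(K/3-2,\,K/3-1]$ with $L-\frac13$ an integer, and put $\delta=L/K\le\frac13-\frac1K$. Form $K$ disjoint pairs of coordinates. Assign to the block $[j\delta,(j+1)\delta)$ the pair numbered $j$ modulo $K$. For $\sigma=(j+u)\delta$ with $0\le u<1$, let $a(\sigma)$ be $e^\sigma(1-u,u)$ in that pair and zero elsewhere.

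Put $\xi_i=\sigma_i-\sigma_{i-1}$. Call $i\ge1$ *opening* if $\sigma_i$ is the first of $\sigma_1,\dots,\sigma_M$ in its block.

Suppose for a moment that each block had a pair of its own. The $i$th term of (7) would then be $e^{\xi_i}$ for opening $i$. For any other $i$, the second coordinate of the pair alone would contribute at least $\xi_i/\delta\ge3\xi_i$. In both cases the term would be at least $e\xi_i+g_i$, where

$$g_i=e^{\xi_i}-e\xi_i\ge(\xi_i-1)^2\quad(i\text{ opening}),\qquad g_i=(3-e)\xi_i\ge\xi_i/4\quad(\text{otherwise}).$$

The first inequality holds because $(e^v-1-v)/v^2$ is increasing.

Sharing the pairs lowers the increments $|z^i-z^{i-1}|$. Within one block, the total reduction is at most the amount already present in its pair when the block is opened. If $i$ is opening and its pair has been used before, let $i^*$ be the last earlier index using that pair, and put $d_i=\sigma_i-\sigma_{i^*}$. The amount present is at most $2e^{\sigma_{i^*}}$, and all weights in the block are at most $e^{-\sigma_{i-1}}$. Hence the left side of (7) is at least

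$$e\sigma_M+\sum_i g_i-\sum_{i:\ i^*\text{ exists}}2e^{\xi_i-d_i}.\tag{8}$$

For each term of the last sum, $|d_i-\nu L|<\delta$ for some integer $\nu\ge1$.

If $\nu\ge3$, then $d_i>K-7$. Since $e^{\xi_i}=g_i+e\xi_i$, these terms total at most $2e^{7-K}\sum g_i+2e^{8-K}\sigma_M$.

If $\nu\le2$, then $K/3-3<d_i<K$, and $d_i$ is at distance at least $1/K$ from the integers. We claim that

$$G_i:=\sum_{i^*<j\le i}g_j\ge\frac1{8K^3}.$$

This is clear if an opening $j$ in this range has $\xi_j<\frac12$. Otherwise the range contains at most $2K$ opening indices. Its $\xi_j$ sum to $d_i$, so, summing over the range,

$$\sum_{j\text{ opening}}|\xi_j-1|+\sum_{j\text{ not opening}}\xi_j\ge\frac1K.$$

One of the two sums is at least $1/(2K)$. The claim follows by the Cauchy–Schwarz inequality in the first case, and directly in the second.

Since $2e\xi-e^\xi\le 2e\log2<4$, we have $e^{\xi_i}\le2g_i+4$. Consequently $2e^{\xi_i-d_i}\le68K^3e^{3-K/3}G_i$. The ranges $(i^*,i]$ belonging to one pair are disjoint, so the terms with $\nu\le2$ total at most $68K^4e^{3-K/3}\sum g_i$.

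For large $K$ we have $2e^{7-K}+68K^4e^{3-K/3}\le1$, and (8) gives (7). ∎

**THEOREM 7.** *There is an absolute constant $c$ such that, for all $k\ge1$,*

$$\frac{e^{-k/2}}{12000\,k^3}\ \le\ e-\kappa_k\ \le\ c\,e^{-k/2}.$$

*Proof.* Apply Lemma 4 to the tracks $a_x$, use (2) and Lemma 3, and let $\delta\downarrow0$ and $r\downarrow1$. This proves the first inequality.

For large $k$, take $A_j=\{a(j\Delta)\}$ with $a$ from Lemma 6, and apply Lemma 5(ii). Letting $\varepsilon\to0$, then $N\to\infty$, then $\Delta\to0$ gives $\kappa_k\ge e-2e^{8-\lfloor k/2\rfloor}$. The finitely many remaining $k$ are absorbed in $c$. ∎

We turn to concave returns. Here effort bought for levels below $\tau$ can serve as part of a mixture at level $\tau$, and the saving is much larger.

**LEMMA 8.** *For all sufficiently large $k$, every track has a relaxed chain $z$ such that $|z(\tau)|\le\big(e-\frac1{300k}\big)e^\tau$ for all $\tau$.*

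*Proof.* Put $\bar a(\sigma)=a(\sigma)+k^{-3}e^\sigma(1,\dots,1)$ and $Q(\tau)=\int_{-\infty}^\tau\bar a$. Then $|Q(\tau)|=(1+k^{-2})e^\tau$ and $k^{-3}e^\tau\le Q_i(\tau)\le2e^\tau$.

Let $\ell=1/(6k)$ and $d=\lceil\log(2k^3)\rceil$. Call the block $[j\ell,(j+1)\ell]$ *good* if $Q((j+1)\ell)\le2Q(j\ell)$. Across an interval $[jd,(j+1)d]$, each $Q_i$ grows by a factor at most $2k^3e^d\le2^{3d}$. Hence at least half of the $6kd$ blocks in this interval are good.

On a good block let $g$ be the distance to the nearer endpoint, and elsewhere let $g=0$. Then $g$ is 1-Lipschitz, $0\le g\le\ell/2$, and

$$\int_{jd}^{(j+1)d}g\ge d\ell/8\qquad\text{for }j\in\mathbb Z.\tag{9}$$

Define $z^1(\tau)=Q(\tau+1-g(\tau))$, which is nondecreasing. The definition of a good block gives $\int_\tau^{\tau+g(\tau)}\bar a\le Q(\tau)$. Therefore

$$z^1(\tau)\ge\int_\tau^{\tau+g(\tau)}a+\int_\tau^{\tau+1-g(\tau)}a,$$

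and $z^1$ is a relaxed chain. It saves only where $g>0$, so we construct a second chain to spread the saving over all $\tau$.

For bounded continuous $u$, put

$$Pu(\tau)=\int_{-\infty}^{\tau+1}e^{v-\tau-1}u(v)\,dv.$$

This is an averaging operator, and $(Pu)'(\tau)=u(\tau+1)-Pu(\tau)$. Let $n=d^2$, $\varepsilon=n\ell$, and $u=\frac12\sum_{j=0}^{n-1}P^jg$. Then

$$0\le u\le\varepsilon,\qquad u-Pu=\tfrac12(g-P^ng).$$

The Lipschitz constant of $u$ is at most $\frac12+\frac\varepsilon4$, which is less than 1 for large $k$. So $\chi(\tau)=\tau+u(\tau)$ is an increasing bi-Lipschitz bijection. Define

$$z^2(\tau)=\int_{-\infty}^{\chi(\tau)+1}\bar a(\chi^{-1}(\sigma))\,d\sigma.$$

The part of this integral over $[\chi(\tau),\chi(\tau)+1]$ shows that $z^2$ is a relaxed chain.

Let $s=\chi^{-1}(\chi(\tau)+1)$, so that $s+u(s)=\tau+1+u(\tau)$ and $|s-\tau-1|\le\varepsilon$. Substitution and integration by parts give

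$$\frac{|z^2(\tau)|}{1+k^{-2}}=e^s(1+u(s))-\int_{-\infty}^se^vu(v)\,dv\le e^{\tau+1}\big(1+u(\tau)-Pu(\tau)+O(\varepsilon^2)\big),$$

with an absolute implied constant. The relaxed chain $z=\frac13z^1+\frac23z^2$ consequently satisfies

$$|z(\tau)|\le(1+k^{-2})\,e^{\tau+1}\big(1-\tfrac13P^ng(\tau)+O(\varepsilon^2)\big).$$

Finally,

$$P^ng(\tau)=\int_0^\infty g(\tau+n-v)\,\frac{v^{n-1}e^{-v}}{(n-1)!}\,dv.$$

By Stirling's formula, for large $k$ the density here is at least $1/(5d)$ on $|v-n|\le d=\sqrt n$. The interval $[\tau-d,\tau+d]$ contains one of the intervals in (9). Hence $P^ng(\tau)\ge\ell/40=1/(240k)$. Since $\varepsilon^2=O(k^{-2}\log^4k)$ and $e/720>1/300$, the lemma follows. ∎

**LEMMA 9.** *Let $0<t_0<\cdots<t_{N-1}$. Let $a^n,\pi^n\in Y$, $0\le n<N$, satisfy $|a^n|\le t_n$ and $\pi^i\cdot a^n\ge1$ for $i\le n$. If $\rho>\gamma_k$, there are $y^0\le\cdots\le y^{N-1}$ in $Y$ with $|y^n|\le\rho t_n$ and $\pi^n\cdot y^n\ge1$.*

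*Proof.* Choose $0<\varepsilon<\frac12$ with $\rho'=(1-2\varepsilon)\rho>\gamma_k$. On $X=[0,1]$ use the concave return $f(y)=\sum_i\varepsilon^i\min\{\pi^i\cdot y,1\}$. Take a $\rho'$-optimal plan and let $v^n=\int q_{t_n}\,d\mu$. By Jensen's inequality,

$$f(v^n)\ge V(t_n)\ge f(a^n)\ge\sum_{i\le n}\varepsilon^i.$$

The terms of $f$ with $i>n$ total at most $2\varepsilon^{n+1}$, so $\pi^n\cdot v^n\ge1-2\varepsilon$. Put $y^n=v^n/(1-2\varepsilon)$. ∎

**THEOREM 10.** *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge1$,*

$$\frac{c_1}k\ \le\ e-\gamma_k\ \le\ \frac{c_2}k .$$

*Proof.* For large $k$ the first inequality follows from Lemma 8, (2) and Lemma 3. For the other $k$ it follows from $\gamma_k\le\kappa_k<e$.

For the second inequality we construct data for Lemma 9. The indicator of $\{i\le n\}$ is split into dyadic scales, and the finer scales, which carry less weight, reuse their coordinates sooner.

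Fix integers $J\ge0$ and $N\ge1$. Put $\delta=1/\sum_{j=0}^J8^{j+1}$ and $w_j=8^{j+1}\delta$. For $0\le n<N$ and $0\le j\le J$, write $\alpha_j=2^j\lfloor n/2^j\rfloor$, and let $\alpha_{J+1}=\alpha_J$. Define

$$u_{jn}(i)=w_j\,1\{i\le\alpha_J\}+1\{\alpha_{j+1}<i\le\alpha_j\},$$

$$r_{jn}=\delta(\alpha_j-\alpha_{j+1})/w_j\le4^{-j}/8,\qquad b_{jn}=w_j\exp\big((\alpha_J+1)\delta+r_{jn}-1\big).$$

These depend on $n$ only through $\alpha_j$, and $\sum_ju_{jn}(i)=1\{i\le n\}$.

For $0\le l<N$ put

$$G_{jn}(l)=\frac{\delta e^{l\delta}}{b_{jn}}\sum_{i\ge l}u_{jn}(i),\qquad v=(\alpha_J+1-l)\delta.$$

If $l\le\alpha_J$, then

$$G_{jn}(l)=(v+r_{jn})e^{1-v-r_{jn}}\le\min\{1,\,2e^{-v/2}\}.$$

If $\alpha_J<l\le n$, then $-v\le2^J\delta\le\frac18$, so $G_{jn}(l)\le r_{jn}e^{9/8}<1$. If $l>n$, then $G_{jn}(l)=0$.

Let $M_j=\lceil6(j+1)/(2^j\delta)\rceil$. Use one coordinate for each pair $(j,c)$, where $c$ is a residue modulo $M_j$. The number of coordinates is at most $24/\delta+J+1\le25/\delta$. Let $Z_{jc}$ consist of the multiples $n$ of $2^j$ in $[0,N)$ with $n/2^j\equiv c$.

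The first member of $Z_{jc}$ which is at least $l$ has $G_{jn}(l)\le1$. The $\nu$th member after it has $v\ge6\nu(j+1)-\frac18$. Since $e^3>20$,

$$\sum_{n\in Z_{jc}}G_{jn}(l)\le1+\theta_j,\qquad\text{where }\theta_j=3\cdot20^{-j-1}.\tag{10}$$

Give $\pi^i$ the entry $(1+\theta_j)^{-1}\sum_{n\in Z_{jc}}u_{jn}(i)/b_{jn}$ in coordinate $(j,c)$. For each $j$, give $a^n$ the entry $(1+\theta_j)b_{jn}$ in coordinate $(j,\lfloor n/2^j\rfloor\bmod M_j)$, and let its other entries be zero. Then $\pi^i\cdot a^n\ge\sum_ju_{jn}(i)=1$ for $i\le n$. By (10),

$$\delta\sum_{i\ge l}\pi^i\le e^{-l\delta}(1,\dots,1).\tag{11}$$

To bound $|a^n|$, note that

$$\sum_j w_j=1,\qquad\sum_j w_jr_{jn}=(n-\alpha_J)\delta,\qquad\sum_j w_jr_{jn}^2\le\delta/4,\qquad\sum_j w_j\theta_j\le2\delta.$$

Using $e^r\le1+r+r^2$ for $0\le r\le\frac18$, we obtain

$$|a^n|\le e^{(\alpha_J+1)\delta-1}\big(1+(n-\alpha_J+3)\delta\big)\le e^{(n+4)\delta-1}=:t_n.$$

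Suppose $k\ge25/\delta$, leaving any extra coordinates unused, and let $\rho>\gamma_k$. Take $y^n$ from Lemma 9 and put $y^{-1}=0$. Summation by parts and (11) give

$$N\delta\le\delta\sum_n\pi^n\cdot y^n\le\sum_le^{-l\delta}\big(|y^l|-|y^{l-1}|\big)\le\rho\,e^{4\delta-1}(N\delta+1).$$

Letting $N\to\infty$ shows that $\gamma_k\ge e^{1-4\delta}$.

Successive values of $1/\delta$ have ratio at most 9. For $k\ge200$, the largest $J$ with $25/\delta\le k$ therefore has $\delta\le225/k$, whence $e-\gamma_k\le900e/k$. This bound is trivial for smaller $k$. ∎

**THEOREM 11.** $\gamma_2=4/3$ *and* $\kappa_2\ge3/2$.

*Proof.* Apply Lemma 9 with $t_0=1$, $t_1=2$, $a^0=(1,0)$, $a^1=(0,2)$, $\pi^0=(1,\frac12)$ and $\pi^1=(0,\frac12)$. For $\rho>\gamma_2$,

$$3\rho\ge|y^0|+|y^1|\ge2\pi^0\cdot y^0+2\pi^1\cdot y^1\ge4.$$

Thus $\gamma_2\ge\frac43$.

Now let $f$ be concave, put $\rho=\frac43$, and take $s_n$ as in Lemma 3. Fix $x$. The set $\{y:|y|=\rho s_n,\ f(x,y)\ge h(x,s_n)\}$ is a nonempty closed segment. It is described by $|y|=\rho s_n$, $y_1\ge l_1(n)$, $y_2\ge l_2(n)$, where $l_i(n)$ is the least value of $y_i$ on it. These numbers are measurable in $x$ by projection. We claim that

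$$l_1(n)+l_2(n')\le\rho\max\{s_n,s_{n'}\}\qquad\text{for all }n,n'.\tag{12}$$

By symmetry assume $s_n\le s_{n'}$. The case $s_n=0$ is trivial, so let $T=s_{n'}/s_n$. Let $a$ and $b$ attain $h(x,s_n)$ and $h(x,s_{n'})$. Put $\theta=1$ if $T\le\frac43$, and $\theta=1/(3T-3)$ otherwise.

The point $(1-\theta)a+\theta b$ costs at most $\rho s_n$ and has return at least $h(x,s_n)$. Raising its second coordinate shows that $l_1(n)\le(1-\theta)s_n+b_1$. Raising the first coordinate of $b$ shows that $l_2(n')\le b_2$. Since $(T-2)^2\ge0$, we have $1-\theta\le T/3$, and (12) follows.

Put

$$\zeta_n=\sup_{n'}\big[\,l_1(n')-\rho\max\{s_{n'}-s_n,0\}\,\big].$$

By (12), $l_1(n)\le\zeta_n\le\rho s_n-l_2(n)$. Also $0\le\zeta_{n+1}-\zeta_n\le\rho(s_{n+1}-s_n)$. Hence $z_n=(\zeta_n,\rho s_n-\zeta_n)$ satisfies the hypotheses of Lemma 3. Letting $r\downarrow1$ gives $\gamma_2\le\frac43$.

For the last assertion use Lemma 5(i) with $t_j=2^j$ and $w_j=2^{-j}$. Let $A_j$ be a single point, lying on the two axes alternately. Call $j$ *ahead* if $\operatorname{lev}(y^j)>j$; then $w_j|y^j|\ge2$. If $j\ge2$ and neither $j-1$ nor $j$ is ahead, then $y^j$ dominates the points of $A_{j-1}$ and $A_j$, so $w_j|y^j|\ge\frac32$. Every remaining index has $w_j|y^j|\ge1$, and either equals 1 or immediately follows an index which is ahead. We may thus take $\Lambda=(3N-1)/2$. Let $\varepsilon\to0$ and then $N\to\infty$. ∎

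The preceding theorems compare two classes of returns. For an individual return, the gap between $R(f)$ and $R(m)$ can be nearly as wide as Theorem 7 permits.

**THEOREM 12.** *For every $\rho<e$ there are $k$ and a return $f$ on $X=[0,1]$, independent of $x$, such that $R(f)>\rho$, while $q_t=(t/k)(1,\dots,1)$ is a 1-optimal plan for the concave envelope of $f$.*

*Proof.* Index the coordinates by $g\in\{1,\dots,L\}^N$, where $L>N$. Let $A_j$ consist of the $L$ vectors which spread the amount $e^{j\Delta}$ evenly over a slice $\{g:g_j=c\}$.

In Lemma 5(ii), at least the fraction $1-N/L$ of the support of $a^i$ lies outside the supports of $a^1,\dots,a^{i-1}$. Since $e^\xi\ge e\xi$, the left side of (6) is at least $(1-N/L)\,eN\Delta$. Choosing $\Delta$ small, then $N$ large, and then $L$ large and $\varepsilon$ small, we obtain $R(f_\varepsilon)>\rho$.

Permuting the values of each $g_j$ gives a group which acts transitively on the coordinates and preserves $f_\varepsilon$. It therefore preserves the envelope $m$. Averaging over the group gives $m(y)\le m((|y|/k)(1,\dots,1))$. Moreover $m$ is nondecreasing, since affine majorants of a nonnegative function on $Y$ have nonnegative slopes. By Jensen's inequality, $\int m(q)\,d\mu\le m((t/k)(1,\dots,1))$ whenever $C(q)\le t$. ∎

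*Remark 13.* Nonatomicity cannot be dropped from Theorem 7. Let $X$ be a single atom. For $1\le j\le k$, let $A_j$ consist of $j$ times the $j$th unit vector, and use $\operatorname{lev}$ as the return. The indices $j_i$ extracted from a $\rho$-optimal plan, as in the proof of Lemma 5(ii), form a deterministic $\rho$-competitive bidding sequence for the thresholds $1,\dots,k$. No $\rho<4$ admits such sequences for all $k$ [3, Theorem 4].

Theorem 7 determines the exponent $-k/2$ but leaves a factor of order $k^3$ undecided. We have not found the exact value of $\kappa_2$, and we do not claim that the infimum defining $R(f)$ is attained.

*Remark 14.* Uniformly optimal plans for one kind of effort and nonconcave returns go back to Arkin [1]; see also Stone [7]. Lemma 2 belongs to that theory, and its proof follows that of Theorem 8 of [8]. The removal of randomness by Lyapunov's theorem, used in Lemma 3, is an idea of Dvoretzky, Wald and Wolfowitz [5].

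The closest earlier work on enlarging the budget is that of Chrobak, Kenyon, Noga and Young [3]. In online bidding one pays for increasing bids until an unknown threshold is reached. They show that $e$ is the best randomized ratio for this problem and for the size of nested sets of medians. Our sequence $S_0$ is the folklore strategy of randomly shifted powers of $e$ described there. The rapidly decreasing rewards in Lemmas 5 and 9 adapt their reduction from bidding to medians, and the last step of Theorem 10 parallels their linear programming argument. A general framework for nested solutions is given in [6]. Loss of return at an unchanged budget is studied in [4], and a rate of convergence for a related deterministic problem in [9].

In bidding, no part of one bid can be used toward another, and the lower bound for medians in [3] gives each level resources of its own. Those arguments account for the limit $e$. Here arbitrarily many levels share $k$ coordinates, so some reuse is unavoidable. Theorems 7 and 10 measure what this reuse is worth in the worst case, and we know of no earlier form of them or of Theorems 11 and 12.

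## REFERENCES

[1] V. I. Arkin, *Uniformly optimal strategies in search problems*, Theor. Probability Appl., 9 (1964).

[2] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer-Verlag, Berlin, 1977.

[3] M. Chrobak, C. Kenyon, J. Noga and N. E. Young, *Incremental medians via online bidding*, Algorithmica, 50 (2008), pp. 455–478. Numbering refers to the extended abstract, *Oblivious medians via online bidding*, arXiv:cs/0504103.

[4] Y. Disser, M. Klimm, K. Schewior and D. Weckbecker, *Incremental maximization via continuization*, arXiv:2305.01310, 2023.

[5] A. Dvoretzky, A. Wald and J. Wolfowitz, *Elimination of randomization in certain statistical decision procedures and zero-sum two-person games*, Ann. Math. Statist., 22 (1951), pp. 1–21.

[6] G. Lin, C. Nagarajan, R. Rajaraman and D. P. Williamson, *A general approach for incremental approximation and hierarchical clustering*, SIAM J. Comput., 39 (2010), pp. 3633–3669.

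[7] L. D. Stone, *Theory of Optimal Search*, Academic Press, New York, 1975.

[8] D. H. Wagner and L. D. Stone, *Optimization of allocations under a coverability condition*, SIAM J. Control, 12 (1974), no. 3.

[9] *Multislope ski rental: the deterministic ratio tends to 4, and how fast*, preprint, arXiv:2612.13287, 2026.
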